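# Collaborative Coarse Ranking in Multi-Armed Bandits: Rounds and the Second Largest Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed budget coarse ranking of $n$ arms by $K\le n$ agents, who may react to their own observations within a round but communicate only between rounds. The batched algorithm of Karpov and Zhang achieves speedup $K/\alpha$ in $O(\log n/\log\alpha)$ rounds. We ask how many of these rounds can be saved. Assume that the time budget is $T\ge n^3$, and that $\alpha$ and $K/\alpha$ both exceed a fixed polylogarithm of $T$. We give an algorithm with
$$\log_2\max\Big\{1,\frac{\log s}{\log K}\Big\}+O\Big(\frac{\log K}{\log\alpha}\Big)$$
rounds, where $s$ is the size of the *second largest* cluster. The second term is necessary for every choice of two or more cluster sizes. If the two largest clusters are adjacent, the sum is necessary up to an additive constant, with the same leading constant $1$ on the first term. Thus sorting all arms takes $\Theta(\log K/\log\alpha)$ rounds, while finding the better half takes at least $\log_2\log n-\log_2\log K-O(1)$. The order of the clusters also matters. When all but two clusters have at most $K$ arms, we determine how the number of rounds falls as these two move apart.

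## 1 Introduction

In *coarse ranking*, a learner has a set $I$ of $n$ arms. Pulling arm $i$ returns an independent sample from a distribution on $[0,1]$ with unknown mean $\theta_i$. The learner is given $\mathbf m=(m_0,\dots,m_k)$, where $0=m_0<\dots<m_k=n$ and $k\ge2$. For each $j$ it must output the $j$-th *cluster*, consisting of the arms whose means have ranks $m_{j-1}+1,\dots,m_j$ in decreasing order. We call $m_1,\dots,m_{k-1}$ the *boundaries*. Sorting, top-$m$ identification and grading on a curve are special cases.

Karpov and Zhang [6] gave a batched algorithm, `SRank`, for this problem. They observed that batched algorithms can be run in the *collaborative learning* model [5, 9]. In this model $K$ agents work in rounds. An agent chooses each pull using shared randomness, everyone's observations from earlier rounds, and its own observations from the current round. The running time is the sum, over rounds, of the largest number of pulls made by an agent. We let the output depend on all observations. Requiring the agents to agree before the last exchange, as in [6, 9], adds at most one round.

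`SRank` never uses an agent's observations from the current round. The lower bounds in [6] assume this restriction, and they cover only $\mathbf m=(0,1,n)$. In this paper we ask how far `SRank` can be improved without the restriction, and how the answer depends on $\mathbf m$.

**Our Contributions.** We use the complexity measure of [6]. Logarithms have base 2.

**Definition 1** (Gap and Instance Complexity). *The gap $\Delta_i$ is the distance from $\theta_i$ to the nearest mean in another cluster. The complexity of the instance is $H=\sum_{i\in I}\Delta_i^{-2}$.*

**Definition 2** (Round Complexity). *$R^*=R^*(\mathbf m,K,T,\alpha)$ is the least number of rounds of a $K$-agent algorithm that runs in time $T$ and succeeds with probability at least $0.99$ on every instance with $H\le KT/\alpha$. Such an algorithm has speedup $K/\alpha$.*

Let $s$ be the size of the second largest cluster, and put
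$$\lambda(s,w)=\log\max\Big\{1,\ \frac{\log s}{\log(K+w)}\Big\}.$$
Suppose that $K\le n$, $T\ge n^3$ and $(C\log(nT))^{20}\le\alpha\le K/(50\log n)^5$, for a large constant $C$. In this range `SRank` uses $O(\log n/\log\alpha)$ rounds. Our results are as follows.

1. For every $\mathbf m$, we have $R^*\le\lambda(s,0)+O(\log K/\log\alpha)$ (Section 2).
2. For every $\mathbf m$, we have $R^*=\Omega(\log K/\log\alpha)$. If $w$ arms lie between the two largest clusters, then $R^*\ge\lambda(s,w)-5+\Omega(\log K/\log\alpha)$ (Section 3). This matches Item 1 when $w=0$, which covers all equal, monotone and unimodal sequences of cluster sizes.
3. If all other clusters have at most $K$ arms, then $R^*\le\lambda(s,w)+O(\log K/\log\alpha)$ (Section 2). In this case Item 2 is tight for every $w$.

For example, at speedup $\sqrt K$ within this range we obtain the following.

| Task | Cluster sizes | $R^*$ |
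|---|---|---|
| Sort all arms | $(1,\dots,1)$ | $O(1)$ |
| List the top $m$ in order | $(1,\dots,1,n-m)$ | $O(1)$ |
| Find the top $m\le n/2$ | $(m,n-m)$ | $\lambda(m,0)\pm O(1)$ |
| Form equal clusters | $(s,\dots,s)$ | $\lambda(s,0)\pm O(1)$ |
| Form thirds, sort the last | $(n/3,n/3,1,\dots,1)$ | $\lambda(n,0)\pm O(1)$ |
| Form thirds, sort the middle | $(n/3,1,\dots,1,n/3)$ | $O(1)$ |

Each task is measured against its own complexity $H$. A finer ranking needs more pulls, but it can need fewer rounds. When sorting, an agent who sees many nearly tied arms knows that they must be separated. When selecting, the agent cannot tell whether they lie at a boundary.

**Related Work.** Katariya et al. [8] studied coarse ranking with one adaptive learner. For collaborative best arm identification, Tao, Zhang and Zhou [9] proved a nearly tight lower bound of $\Omega(\log K/(\log\alpha+\log\log K))$ rounds.

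The closest work is that of Karpov, Zhang and Zhou [7] on top-$m$ identification. They obtain speedup $\tilde\Omega(K^{1-1/r})$ in $O(\log\frac{\log m}{\log K}+r)$ rounds, and prove a lower bound of $\Omega(\log\frac{\log m}{\log K})$ rounds at speedup $\sqrt K$. Their error probability decays exponentially in $T$, which we do not pursue. We handle any number of boundaries. Even for one boundary, our bounds sharpen theirs in the range above: they identify the leading constant and show that the two terms add.

We borrow several ideas. Dealing arms to random agents goes back to [5]. Reducing the uncertainty in a rank to its square root is used in [7] and in classical selection [4]. Our first step resembles the reduction of overlap among uncertainty regions in [2]. Our hard instances combine the pyramid of [9] with the nested blocks of [7], and our simulation of noisy pulls by exact queries is in the spirit of [3]. For round bounds on sorted top-$m$ lists in the comparison model, see [1].

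**Notations.** Ties within a cluster are broken in a fixed way. Table 1 lists the remaining notation.

| Symbol | Meaning |
|---|---|
| $h=KT/\alpha$ | upper bound on $H$ |
| $\theta_{[x]}$ | the $x$-th largest mean in $I$ |
| $\mathrm{Top}_x$ | the arms of rank at most $x$ in $I$ |
| $\Delta_i^P$ | the gap of arm $i$ if only the boundaries in $P$ are kept; $\Delta_i^P\ge\Delta_i$ |

Table 1: Notations

## 2 The Algorithm

The algorithm first locates every boundary approximately, in the following sense.

**Definition 3** (Split). *An $e$-split of a set $S$ of arms at $x$ is a pair $(U,V)$ of subsets of $S$ such that:*

- *$|U|\ge x-e$, and every arm of $U$ has rank at most $x+e$ in $S$;*
- *$|V|\ge|S|-x-e$, and every arm of $V$ has rank greater than $x-e$ in $S$.*

*We say that we have $e$-splits if we know an $e$-split $(U_x,V_x)$ of $I$ at every boundary $x$.*

---

**Algorithm 1:** `CRank`$(I,\mathbf m,K,T,\alpha)$, with $L=\lfloor C\log(nT)\rfloor$ and $b=\alpha^{1/4}$

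1. In one round, compute $e$-splits with $e=2s+3KL$ (Lemma 4).
2. While $e>169bKL$, spend one round to reduce $e$ to at most $13\sqrt{eKL}$ (Lemma 5).
3. Group the boundaries into blocks and give each block to a random agent. At most $11K$ blocks remain open after this round.
4. Share the open blocks among all agents, until each has at most $K$ unresolved arms (Lemma 7).
5. Run `SRank` on the unresolved arms.

---

Step 1 uses the fact that a crowd of more than $s$ nearly tied arms must cross a boundary, unless it lies in the largest cluster. Step 2 treats all boundaries together without dividing the budget among them. The budget is divided only in Step 4, after the splits are accurate. This order makes the two round costs add instead of multiply.

**Theorem 1.** *There is a constant $C$ such that, if $2\le K\le n$ and $(C\log(nT))^{20}\le\alpha\le K$, then for every $\mathbf m$,*
$$R^*\le\lambda(s,0)+O(\log K/\log\alpha).$$
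*If $w$ arms lie between the two largest clusters and all other clusters have at most $K$ arms, then $\lambda(s,0)$ may be replaced by $\lambda(s,w)$.*

### 2.1 Preparation

We have $b\ge L^5$, and we take $C$ large enough that $L\ge1000$. Gaps are at most 1, so $h\ge H\ge n\ge K$. Each agent is allowed $\tau=T/b=b^3h/K$ pulls per round. There will be $O(\log n)\le b$ rounds, so the running time is at most $T$. If a bound on pulls or rounds derived below is about to fail, or a step is undefined, the algorithm stops with an arbitrary output.

**Intervals.** An agent's work consists of *tasks*. At the start of a task, each arm has interval $[l_i,u_i]=[0,1]$ and nominal *width* $\omega_i=1$. To *refine* arm $i$, pull it $L/\omega_i^2$ times, intersect its interval with the interval of radius $\omega_i/4$ around the empirical mean, and halve $\omega_i$. The length of the interval never exceeds its width. By Hoeffding's inequality, a refinement loses $\theta_i$ with probability at most $2\exp(-L/8)$.

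An arm *covers* $t$ if $t\in[l_i,u_i]$. For the arms under consideration, put
$$a^-(t)=|\{i:l_i>t\}|,\qquad a^+(t)=|\{i:u_i\ge t\}|.$$
Exactly $a^+(t)-a^-(t)$ arms cover $t$. A task with an *allowance* stops if its next refinement would bring its pulls above the allowance.

**Random shares.** In each round of Steps 1, 2 and 4, the arms are dealt afresh to independent uniform agents. Let $S$ be the share of one agent. For numbers $z_i\in[-1,1]$ fixed before the deal, with $\sum|z_i|\le v$, Lemma 11 gives
$$\Big|\sum_{i\in S}z_i-\frac1K\sum_i z_i\Big|\le\sqrt{vL/K}+L\tag{1}$$
except with probability $2\exp(-L/2)$.

We make at most $KT$ refinements and use (1) at most $O(n^2\log n)$ times. For large $C$, all of these succeed with probability at least $0.995$. We assume this event from now on.

**Claim 2.** *Fix, before the deal, a set $A$ of arms and a set $P$ of boundaries with $\sum_{i\in A}(\Delta_i^P)^{-2}\le g$. Let $\gamma=\sqrt{K/g}$ and $G_i=\max\{\Delta_i^P,\gamma\}$. Call a refinement of arm $i$ cheap if it starts from width at least $G_i/6$. Then:*

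1. *At most $2L$ arms of $S\cap A$ have $\Delta_i^P\le\gamma$.*
2. *A task on $S\cap A$ with allowance $L^3g/K$ cannot exhaust it while all refinements it selects are cheap.*

*Proof.* Apply (1) with $z_i=\gamma^2/G_i^2$ on $A$ and $v=K$. This gives $\sum_{i\in S\cap A}\gamma^2/G_i^2\le2L$, which proves Item 1. The cheap refinements of arm $i$ cost at most $48L/G_i^2$ in total. Summing over $S\cap A$ gives at most $96L^2g/K\le L^3g/K$. $\square$

Steps 1 and 2 use Claim 2 with $A=I$, all boundaries, and $g=h$. There we use the following consequence of Item 1.

$(\ast)$ *If more than $2L$ arms of $S$ cover $t$, the widest has width $\omega$, and all have gap at most $2\omega$, then refining the widest is cheap.*

Indeed, one of these arms has gap above $\gamma$, so $\gamma<2\omega$.

Our basic task is `Separate`. It receives a set $S$ of arms, a set $P$ of boundaries, an integer $\eta\ge0$, and an integer $\mu_x$ for each $x\in P$. While there are $x\in P$ and $t$ with
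$$a^-(t)<\mu_x-\eta\quad\text{and}\quad a^+(t)>\mu_x+\eta,$$
it refines a widest arm covering $t$.

**Claim 3.** *Let $\nu_x=|S\cap\mathrm{Top}_x|$, and suppose $|\mu_x-\nu_x|\le\eta$ for all $x\in P$.*

1. *Whenever `Separate` selects an arm of width $\omega$, more than $2\eta$ arms cover $t$, and each has $\Delta_i^P\le2\omega$.*
2. *On termination it gives a $2\eta$-split of $S$ at each $\nu_x$. If $\mu_x>\eta$, it also gives a number $t$ such that between $\nu_x-2\eta$ and $\nu_x+2\eta$ arms of $S$ have mean at least $t$.*

*Proof.* The number of covering arms is $a^+(t)-a^-(t)>2\eta$, and their means lie in $[t-\omega,t+\omega]$. Hence at most $a^-(t)<\nu_x$ arms of $S$ have mean above $t+\omega$, so $\theta_{[x]}\le t+\omega$. At least $a^+(t)>\nu_x$ have mean at least $t-\omega$, so $\theta_{[x+1]}\ge t-\omega$. Both sides of boundary $x$ therefore have a mean in $[t-\omega,t+\omega]$. This proves Item 1.

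If $\mu_x\le\eta$, then $\nu_x\le2\eta$ and $(\emptyset,S)$ is a $2\eta$-split. Otherwise let $t$ be the $(\mu_x-\eta)$-th largest lower endpoint. Then $a^-(t)<\mu_x-\eta$, so termination implies $a^+(t)\le\mu_x+\eta$. Take $U=\{i:l_i\ge t\}$ and $V=\{i:u_i<t\}$. Every arm of $U$ has mean at least $t$, and no arm of $V$ does. Also $|U|\ge\nu_x-2\eta$ and $|S\setminus V|\le\nu_x+2\eta$. Item 2 follows. $\square$

### 2.2 Locating the Boundaries

Mark either one cluster or two nonadjacent clusters. The unmarked clusters form at most three maximal consecutive *runs*. The *range* of a run is the interval between its smallest and largest mean. We extend the range up to 1 if the run contains the first cluster, and down to 0 if it contains the last. A *seed* of a run is a point in its range.

**Lemma 4.** *Suppose every unmarked cluster has at most $\sigma\ge1$ arms and a seed of every run is known. Then one round gives $(2\sigma+3KL)$-splits.*

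Step 1 marks the largest cluster, takes $\sigma=s$, and uses the seeds 0 and 1.

*Proof.* Let $q=\lceil2\sigma/K\rceil+2L$. By (1), every unmarked cluster has fewer than $q$ arms in $S$. Call a point *crowded* if at least $q$ arms of $S$ cover it.

For each seed the agent performs two tasks, each with allowance $L^3h/K$. The downward task repeatedly takes the largest crowded point $t$ not exceeding the seed, and refines a widest arm covering $t$. The upward task is symmetric. Together all tasks use at most $6L^3h/K\le\tau$ pulls.

Suppose $t$ lies in the range of the seed's run, and let $\omega$ be the selected width. A covering arm outside the run has gap at most $\omega$, because a mean of the run lies between its mean and $t$. A covering arm inside the run has gap at most $2\omega$, because its cluster cannot contain all the covering arms. By $(\ast)$ the refinement is cheap.

Intervals only shrink, so the selected points move away from the seed. By Claim 2, each task therefore removes all crowded points on its side of the range. Now intersect the intervals obtained for each arm, and pool all $n$ arms. The mean of any arm in an unmarked cluster is covered by fewer than $Kq$ arms.

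For each boundary $x$, choose $t$ such that the pooled counts satisfy
$$a^-(t)\le x\le a^+(t)\quad\text{and}\quad a^+(t)-a^-(t)<Kq.$$
One of $\theta_{[x]}$ and $\theta_{[x+1]}$ belongs to an unmarked cluster, so such a point exists. Then $(\{i:l_i>t\},\{i:u_i<t\})$ is a $Kq$-split, and $Kq\le2\sigma+3KL$. $\square$

Suppose next that we have $e$-splits, for an integer $e\ge KL$. The symmetric difference of $U_x$ and $\mathrm{Top}_x$ has at most $3e$ arms. After a fresh deal, put
$$\mu_x=|S\cap U_x|+\Big\lfloor\frac{x-|U_x|}K\Big\rfloor,\qquad \eta=\big\lceil3\sqrt{eL/K}\,\big\rceil\ge3L.$$
Applying (1) to the difference of the two indicator vectors gives
$$\big|\mu_x-|S\cap\mathrm{Top}_x|\big|\le\sqrt{3eL/K}+L+1\le\eta.\tag{2}$$

**Lemma 5.** *From $e$-splits with $e\ge KL$, one round gives $e'$-splits, where $KL\le e'\le13\sqrt{eKL}$. For each boundary $x\in[e',n-e']$ it also gives a number in $[\theta_{[x+e']},\theta_{[x-e'+1]}]$.*

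*Proof.* Each agent runs `Separate` on its share with all boundaries and the estimates (2). By Claim 3 and $(\ast)$, every refinement is cheap. The task thus terminates within $L^3h/K$ pulls.

Put $e'=4K\eta$, which lies in the stated range. By (1), each of the rank intervals $(x-e',x]$ and $(x,x+e']$, if contained in $(0,n]$, has at least $4\eta-\sqrt{4\eta L}-L>2\eta$ arms in $S$. So rank at most $\nu_x+2\eta$ in $S$ implies rank at most $x+e'$ in $I$. Likewise, rank above $\nu_x-2\eta$ in $S$ implies rank above $x-e'$ in $I$. Each implication is trivial if its interval leaves $(0,n]$.

The values $\nu_x$ sum to $x$ over the agents. The unions of their $2\eta$-splits therefore form an $e'$-split.

If $e'\le x\le n-e'$, then $\nu_x>2\eta$ and so $\mu_x>\eta$. The number $t$ of Claim 3 lies between the means of the arms ranked $\nu_x-2\eta$ and $\nu_x+2\eta+1$ in $S$. Both arms have ranks in $(x-e',x+e']$ in $I$. $\square$

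### 2.3 From Splits to Clusters

We now have $e$-splits with $KL\le e\le169bKL$. Cut the ranks into consecutive windows of length $e$. A *block* is the set of boundaries in one window, if this set is nonempty.

Let $P$ be a block, with smallest element $y$ and largest element $y'$. Let $y^-$ be the largest boundary at most $y-e$, or $0$ if there is none. Let $y^+$ be the smallest boundary at least $y'+e$, or $n$ if there is none. With $U_0=V_n=\emptyset$, define
$$A_P=I\setminus(U_{y^-}\cup V_{y^+}),\qquad H_P=\sum_{i\in A_P}(\Delta_i^P)^{-2}.$$
An arm is *placed* for $P$ once we know its side of every boundary in $P$. Arms outside $A_P$ are already placed, since $U_{y^-}\subseteq\mathrm{Top}_y$ and $V_{y^+}\cap\mathrm{Top}_{y'}=\emptyset$.

An arm may belong to many sets $A_P$. Nevertheless we have the following bound, proved in Appendix B.1.

**Claim 6.** $\sum_PH_P\le11H$.

**Step 3.** Deal the blocks to independent uniform agents. For each block $P$ it receives, an agent runs `Separate` on all of $A_P$ with allowance $6Lh/K$. It uses $\eta=0$ and the exact values $\mu_x=x-|U_{y^-}|$.

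By Claim 3, only arms with $\omega_i\ge\Delta_i^P/2$ are refined. The task thus needs at most $6LH_P$ pulls, and on termination it places every arm. By Claim 6, at most $11K$ blocks are unfinished. We call them *open*.

To bound the time, apply (1) to the blocks with $z_P=\min\{1,KH_P/h\}$ and $v=11K$. Each agent makes at most $2L\cdot6Lh/K\le\tau$ pulls.

**Step 4.** A block is *closed* once at most $K$ arms are unplaced for it.

**Lemma 7.** *If $N$ blocks are open, then after one more round at most $11N/b$ are open.*

*Proof.* Let $g=bh/N$. We describe a procedure that never places an arm wrongly, and that closes every block with $H_P\le g$. Claim 6 then gives the lemma.

*The procedure.* Fix an open block $P$, and let $S'=S\cap A_P$. Subtracting $|S\cap U_{y^-}|$ from the estimates (2) gives integers $\mu'_x$ within $\eta$ of $|S'\cap\mathrm{Top}_x|$, for all $x\in P$. Let
$$Q=\{1,\dots,|S'|\}\cap[\mu'_y-\eta,\ \mu'_{y'}+\eta+1].$$
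This set is nonempty unless $S'$ is empty. By (1), at most $3e/K$ arms of $S$ have ranks in $(y,y']$. Hence $|Q|\le3e/K+4\eta+2\le bL^2$.

For each $p\in Q$ the agent performs a task on $S'$ with allowance $L^3g/K$. Let $W_p$ be the interval from the $p$-th largest lower endpoint to the $p$-th largest upper endpoint. The task repeatedly refines a widest arm whose interval meets $W_p$. Over all blocks, the agent makes at most $N\cdot bL^2\cdot L^3g/K\le\tau$ pulls.

An arm is *kept* if its interval meets $W_p$ at the end of some task $p$, and we record its interval from one such task. The interval $W_p$ contains the $p$-th largest mean of $S'$. So an arm that is not kept has rank outside $Q$ in $S'$. Its position relative to any one $W_p$ tells us on which side of $Q$ it lies. It belongs to $\mathrm{Top}_y$ in one case and lies outside $\mathrm{Top}_{y'}$ in the other, so it is placed.

Let $F$ be the set of arms kept for $P$ by all agents. For each $x\in P$ we now know $x'=|F\cap\mathrm{Top}_x|$. Place $i\in F$ above $x$ if at least $|F|-x'$ recorded intervals lie strictly below its own. Place it below $x$ if at least $x'$ lie strictly above. Both rules are sound.

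*Analysis when $H_P\le g$.* Use Claim 2 with $A=A_P$. Definition 1 and the triangle inequality give $|G_i-G_j|\le|\theta_i-\theta_j|$.

Consider task $p$. Let $j$ be the arm of rank $p$ in $S'$, and let $\omega$ be the largest width of an arm meeting $W_p$. At least $p$ arms have upper endpoint at least $\max W_p$, and fewer than $p$ have lower endpoint above $\min W_p$. Some interval therefore contains $W_p$, so $W_p$ has length at most $\omega$. Consequently every arm $i$ meeting $W_p$ satisfies $|G_i-G_j|\le2\omega$.

The value $\omega$ never increases. While $\omega\ge G_j/4$, the selected arm has $G_i\le6\omega$, so the refinement is cheap. The task thus ends with $\omega<G_j/4$. Every recorded width therefore satisfies $\omega_i<G_i/2$.

Now take $i\in F$ with $\Delta_i^P>\gamma$, and any $i'\in F$ on the other side of a boundary of $P$. Then
$$|\theta_i-\theta_{i'}|\ge\max\{G_i,G_{i'}\}>\omega_i+\omega_{i'}.$$
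Their intervals are disjoint, so the rules place $i$. Since $H_P\le g$, at most $K$ arms of $A_P$ have $\Delta_i^P\le\gamma$. The block is closed. $\square$

*Proof of Theorem 1.* Put $E=169KL$. Step 1 gives $e\le sE$, and Lemma 5 gives $e'/E\le\sqrt{e/E}$. After $r$ rounds of Step 2,
$$e\le E\,s^{2^{-r}}.\tag{3}$$
Step 2 thus takes at most $\lceil\lambda(s,0)+\log(\log K/\log b)\rceil$ rounds. By Lemma 7, Step 4 takes $O(\log K/\log b)$ rounds.

At most $11K^2$ arms then have an unknown cluster. Delete the other arms and any clusters that become empty. This cannot decrease a gap, and we are done if at most one cluster remains.

Otherwise we use [6, Theorem 2]: on $n'$ arms of complexity $H'$, `SRank` with $T'$ pulls and $R'$ batches errs with probability at most
$$2n'R'\exp\Big(-\frac{T'}{256\,(n')^{1/R'}R'H'}\Big).$$
Take $R'=\lceil\log(11K^2)/\log b\rceil$ and $T'=\lceil bL^3h\rceil$. The error is below $0.005$, and each batch takes time at most $\tau$ when divided evenly among the agents. Since $\log b=\frac14\log\alpha$, the first statement follows.

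For the second statement, assume $w>K^3$, as otherwise $\lambda(s,0)\le\lambda(s,w)+2$. Run Step 1 and then apply Lemma 5 exactly $\lceil\lambda(s,w)\rceil+3$ times. By (3),
$$e\le E(K+w)^{1/8}\le K^2w^{1/4}\le w/3.$$
The clusters between the two largest have at most $K\le w/3$ arms each. Some boundary $x$ therefore has at least $w/3$ of these $w$ arms on each side. For this $x$, the number given by the last application of Lemma 5 is a seed of the middle run.

Mark both large clusters and apply Lemma 4 with $\sigma=K$. This gives $(2K+3KL)$-splits, and Steps 3–5 finish the job. $\square$

## 3 Lower Bounds

**Theorem 8.** *Let $K\le n$, $T\ge n^3$ and $1\le\alpha\le K/(50\log n)^5$. Put $B=\lceil\alpha(40\log n)^5\rceil$. For every $\mathbf m$,*
$$R^*\ge\frac{\log K}{6\log B}.$$
*If two clusters have at least $\sigma$ arms each and $w$ arms lie between them, then*
$$R^*\ge\lambda(\sigma,w)-5+\frac{\log K}{6\log B}.$$
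*Both bounds hold for Bernoulli arms, even if every agent may make $T$ pulls in every round.*

In the range of the introduction we have $B\le\alpha^2$, which gives the bounds stated there.

Taking $K=n$ covers the batched model. For every $\mathbf m$, a batched algorithm with $T'\ge n^4$ pulls that succeeds whenever $H\le T'/\alpha$ needs $\Omega(\log n/(\log\alpha+\log\log n))$ rounds. To see this, use $T=\lceil T'/n\rceil$ and $2\alpha$ in the theorem. The claim is trivial when $2\alpha$ is outside its range. Thus the savings of Theorem 1 are unavailable to batched algorithms.

All arms below are Bernoulli with means in $[1/4,3/4]$. We construct distributions on instances with $H\le h$, so we may fix the algorithm's randomness. Note that $h\ge(50\log n)^5T$ and $K\ge(50\log n)^5$.

### 3.1 Hiding One Arm

Let $\rho\ge0$ be the largest integer with $B^{6\rho}\le K$, so that $\rho+1>\log K/(6\log B)$. Set
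$$\epsilon=\frac1{40(\rho+1)},\qquad n_r=B^{\rho+1-r},\qquad t_r=\frac{4KT}{\epsilon^2n_r},\qquad \delta_r=\frac{\epsilon}{\sqrt{t_{r-1}}}.$$

A *pyramid* has $M=n_1+\dots+n_{\rho+1}\le2K^{1/6}$ arms. Each arm $i$ has a fixed reference value $c_i\in[1/3,2/3]$. A uniformly random assignment $\pi$ gives level $r$ to $n_r$ arms, for $1\le r\le\rho+1$. An arm of level $r\le\rho$ has mean $c_i-\delta_r$. The single arm of level $\rho+1$ is *special*. Its mean is $c_i\pm\delta_{\rho+1}$, with a uniform sign.

Since $B\le K$, we have $n_0\le K$. Hence $t_0\ge T$ and $\delta_1\le1/(40\sqrt T)$. Since $\rho+1\le\log n$,
$$\sum_{r=1}^{\rho+1}n_r\delta_r^{-2}=\frac{4(\rho+1)KT}{\epsilon^4B}\le\frac h{10}.\tag{4}$$

**Lemma 9.** *Fix the means of all arms outside a pyramid. Suppose an algorithm first makes at most $T$ fully adaptive pulls on the pyramid, and then runs for $\rho$ rounds. Any guess of the special arm's sign, based on the transcript and $\pi$, is wrong with probability at least $0.45$.*

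*Proof.* Let $\Pr_\pm$ be the laws under the two signs. For $1\le r\le\rho$, let $\Pr_r$ be the law when the special arm instead has mean $c_i-\delta_r$. Let $\mathcal G_r$ be the event that the special arm has been pulled at most $t_r$ times by the end of round $r$. The event $\mathcal G_0$ always holds. We show that
$$\Pr\nolimits_-[\mathcal G_{r-1}\setminus\mathcal G_r]\le4\epsilon\qquad(1\le r\le\rho).\tag{5}$$

Let $Y$ be the expected number of pulls of the special arm in round $r$ under $\Pr_r$, given $\pi$ and the transcript before that round. Under $\Pr_r$, given all the means, the special arm is uniform among $n_r+1$ arms. Hence $\mathbb E_rY\le KT/n_r$, and the event $\mathcal Y=\{Y>KT/(\epsilon n_r)\}$ satisfies $\Pr_r[\mathcal Y]\le\epsilon$.

Given $\pi$, the event $\mathcal G_{r-1}\cap\mathcal Y$ can be decided with at most $t_{r-1}$ pulls of the special arm. Lemma 12 gives
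$$\Pr\nolimits_-[\mathcal G_{r-1}\cap\mathcal Y]\le\epsilon+2\delta_r\sqrt{t_{r-1}}=3\epsilon.$$

Next fix $\pi$ and a transcript of the earlier rounds outside $\mathcal Y$. Since $\rho\ge1$, we have $K\ge n_0^3$. By Lemma 12, the laws of one agent's round-$r$ transcript under $\Pr_-$ and $\Pr_r$ are within total variation distance
$$2\delta_r\sqrt T\le\epsilon^2\sqrt{n_0/K}\le1/n_r.$$
Under $\Pr_-$, the special arm therefore receives at most $Y+KT/n_r\le2KT/(\epsilon n_r)$ pulls in this round in expectation. By Markov's inequality it receives at most $t_r/2$, except with probability $\epsilon$. As $t_{r-1}\le t_r/2$, this proves (5).

Finally, consider the event that $\mathcal G_\rho$ holds and the guess is "minus". By Lemma 12, its probabilities under the two signs differ by at most $4\delta_{\rho+1}\sqrt{t_\rho}=4\epsilon$. By (5), the two error probabilities sum to at least $1-4(\rho+1)\epsilon=0.9$. $\square$

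*Proof of the first bound in Theorem 8.* Start by giving every arm of cluster $j$ the mean $\beta_j=\frac23-\frac j{3k}$. To *use* the pair of clusters $(j,j+1)$, move one arm of cluster $j$, called the anchor, to $(\beta_j+\beta_{j+1})/2$. Then turn some arms of cluster $j+1$ into pyramid arms with this reference value.

If $k\ge2M$, use $M$ disjoint pairs with one pyramid arm each. Otherwise some cluster has at least $n/(2M)\ge M$ arms. By the symmetry $\theta\mapsto1-\theta$, we may assume it is not the first cluster. Use it and its predecessor, with $M$ pyramid arms.

Unmoved arms have gap at least $1/(12n)$. A pyramid arm of level $r$ has gap at least $\delta_r$. An anchor's gap is at least the smallest offset $\delta_r$ among its pyramid arms. By (4), $H\le144n^3+h/5\le h$.

The special arm's cluster determines its sign. By Lemma 9, $\rho$ rounds do not suffice, so $R^*\ge\rho+1$. $\square$

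### 3.2 Hiding the Pyramid

For the second bound, let $D=\lfloor\lambda(\sigma,w)\rfloor-4$. We may assume $D\ge1$, since otherwise the first bound suffices. We put pyramids at the leaves of a tree of height $D$. Only one leaf contains boundaries, and the agents will need a round for each step towards it.

Let $N=(K+w)^3$, and define
$$u_0=w+1+M,\qquad f_j=64N^4u_{j-1}^2,\qquad u_j=f_j+Nu_{j-1},$$
$$\xi=\sqrt{u_0/T},\qquad d_0=u_0\xi,\qquad d_j=\frac1{200}\sqrt{f_j/T}\quad(j\ge1).$$
We have $u_0\le K+w$ and $N^5u_j\le(N^5u_{j-1})^2$. Hence $u_D\le(K+w)^{16\cdot2^D}\le\sigma$. Also $d_j=N^2u_{j-1}/(25\sqrt T)$ for $j\ge1$, which gives $d_j\ge4Nd_{j-1}$. Finally, $d_D\le1/200$.

**The tree.** A subtree of height $j$ has a fixed set of $u_j$ arms and a fixed center $c$. All its means lie within $d_j$ of $c$. The root has center $1/2$.

- A leaf has $w+1$ arms with means $c,c+\xi,\dots,c+w\xi$, and a pyramid whose reference values all equal $c$.
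- A node of height $j\ge1$ has $N$ children, with centers $c+d_j(\frac12-\frac iN)$ for $1\le i\le N$. It also has $f_j$ *fillers* and a uniform index $J\in\{1,\dots,N\}$. A uniformly random set of $f_j/2-(J-1)u_{j-1}$ fillers has mean $c+d_j$. The other fillers have mean $c-d_j$.

The random choices at different nodes are independent. The root is *live*, and so is child $J$ of each live node.

Within a live node's subtree, exactly $f_j/2$ arms lie above its live child. So the numbers of tree arms above and below the live leaf do not depend on the random choices.

Assign the arms above the live leaf, and that leaf's best arm, to the upper of the two given clusters. The leaf's next $w$ arms fill the clusters in between. All remaining tree arms go to the lower cluster. This is possible because $u_D\le\sigma$.

Complete all clusters with arms outside the tree. Their means lie in $[0.6,0.7]$ or $[0.3,0.4]$, in the required order. They are equal within a cluster and at least $1/(10n)$ apart between clusters.

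**The complexity.** Arms outside the tree contribute at most $100n^3$ to $H$. At a live node of height $j$, fillers have gap at least $d_j/4$, and arms under the other children have gap at least $d_j/(2N)$. Together they contribute at most
$$(16f_j+4N^3u_{j-1})/d_j^2\le10^6T.$$
In the live leaf, the arms with means $c+\xi,\dots,c+w\xi$ contribute at most $4w/\xi^2\le4T$. By (4), the rest contribute at most $h/5$. Thus
$$H\le100n^3+10^6DT+4T+h/5\le h.$$

The next lemma says that one agent cannot learn a node's index. Its proof is in Appendix B.2.

**Lemma 10.** *Fix the random choices at all nodes except one internal node. If a procedure makes at most $2T$ pulls on that node's fillers, then its output laws under any two values of $J$ are within total variation distance $1/N$.*

*Proof of the second bound in Theorem 8.* Let $v_r$ be the live node at depth $r$. Let $\mathcal F_r$ be the event that, in rounds $1,\dots,r$, all agents together make at most $T$ pulls in the subtree of $v_r$. The event $\mathcal F_0$ always holds.

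Fix $1\le r\le D$. Condition on $v_{r-1}$ and on the random choices at all other nodes. Its index $J$ and its fillers keep their original distribution.

Divide the pulls of rounds $1,\dots,r$ into $K+1$ groups: one for the earlier rounds, and one for each agent in round $r$. A child of $v_{r-1}$ is *popular* for a group if the group makes more than $T/(K+1)$ pulls in its subtree. On $\mathcal F_{r-1}$, each group has at most $K$ popular children.

For a given group, consider the following procedure. It simulates the first $r-1$ rounds, and outputs $\emptyset$ if $\mathcal F_{r-1}$ is about to fail. It then simulates the group's agent in round $r$, if the group has one. It outputs the set of children that are popular for the group.

This procedure makes at most $2T$ pulls on the fillers. Compare it with its behavior when $J=1$. By Lemma 10, its output contains $J$ with probability at most $K/N+1/N$.

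If child $J$ is popular for no group, then $\mathcal F_r$ holds. Hence
$$\Pr[\mathcal F_{r-1}\setminus\mathcal F_r]\le(K+1)^2/N\le4/K,$$
and $\Pr[\mathcal F_D]\ge1-4D/K\ge0.99$.

Now suppose the algorithm has $D+\rho$ rounds. Condition on the live leaf and on all random choices outside it. Modify the algorithm to stop if, during the first $D$ rounds, it is about to exceed $T$ pulls on that leaf. Lemma 9 applies to the modified algorithm, with these rounds as its initial phase.

The correct clustering determines the special arm's sign. Averaging over the conditioning, the original algorithm therefore errs with probability at least $0.45-0.01$. We conclude that $R^*\ge D+\rho+1$, which proves the theorem. $\square$

## 4 Conclusion

In the parameter range of the introduction, we have found how far adaptivity within rounds improves batched coarse ranking in two cases: when the two largest clusters are adjacent, and when all other clusters have at most $K$ arms. With three or more large clusters that are far apart, our bounds need not meet. Item 3 of the introduction shows that a full answer must depend on the positions of the clusters as well as their sizes. We have not optimized the polylogarithmic overhead or the constant in the term $\log K/\log\alpha$.

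## References

[1] M. Braverman, J. Mao, and Y. Peres. Sorted top-k in rounds. In *COLT*, 2019.

[2] W. Evans, D. Kirkpatrick, M. Löffler, and F. Staals. Minimizing co-location potential of moving entities. *SIAM Journal on Computing*, 2016.

[3] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[4] R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 1975.

[5] E. Hillel, Z. Karnin, T. Koren, R. Lempel, and O. Somekh. Distributed exploration in multi-armed bandits. In *NIPS*, 2013.

[6] N. Karpov and Q. Zhang. Batched coarse ranking in multi-armed bandits. In *NeurIPS*, 2020.

[7] N. Karpov, Q. Zhang, and Y. Zhou. Collaborative top distribution identifications with limited interaction. In *FOCS*, 2020. arXiv:2004.09454.

[8] S. Katariya, L. Jain, N. Sengupta, J. Evans, and R. Nowak. Adaptive sampling for coarse ranking. In *AISTATS*, 2018.

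[9] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *FOCS*, 2019. arXiv:1904.03293.

## A Probability Tools

**Lemma 11.** *Let $X$ be a sum of independent centered variables bounded by 1 in absolute value, with $\mathrm{Var}(X)\le V$. Then $\Pr[|X|>\sqrt{VL}+L]\le2\exp(-L/2)$.*

*Proof.* Bernstein's inequality gives $\Pr[|X|>t]\le2\exp(-t^2/(2V+2t/3))$. For $t=\sqrt{VL}+L$ we have $t^2\ge L(V+t)$. $\square$

**Lemma 12.** *Suppose two instances differ only in one Bernoulli arm, whose two means lie in $[1/4,3/4]$ and differ by at most $d$. If a procedure pulls this arm at most $t$ times, then its two output laws are within total variation distance $2d\sqrt t$.*

*Proof.* The output is a randomized function of the arm's first $\lfloor t\rfloor$ samples. Each sample contributes Kullback–Leibler divergence at most $16d^2/3$ nats. Apply Pinsker's inequality. $\square$

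## B Missing Proofs

### B.1 Proof of Claim 6

By Definition 3, at most $2e$ arms of rank at most $y^-$ belong to $A_P$. On these ranks, $(\Delta_i^P)^{-2}$ is nondecreasing in the rank. Their contribution to $H_P$ is thus at most the sum of $(\Delta_i^P)^{-2}$ over the ranks in $(y^--2e,y^-]$. The same argument applies beyond $y^+$. Since $\Delta_i^P\ge\Delta_i$,
$$H_P\le\sum_{i:\ \mathrm{rank}(i)\in(y^--2e,\ y^++2e]}\Delta_i^{-2}.$$

It remains to show that a rank $p$ lies in at most 11 of these intervals. Consider such a block with $y\ge p$, and let $z$ be the first boundary that is at least $p+2e$. If $y\ge z+e$, then $y^-\ge z$, which excludes $p$. So $y\in[p,p+2e)\cup[z,z+e)$, where the second interval is omitted if $z$ does not exist. This set meets at most five windows.

Symmetrically, at most five such blocks have $y'<p$. At most one block has $y<p\le y'$. $\square$

### B.2 Proof of Lemma 10

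Write $f=f_j$, $u=u_{j-1}$ and $d=d_j$. Call a filler *high* or *low* according to its mean. Let $t=\lceil16T/f\rceil\le17T/f$.

By Lemma 12, the laws $P_+$ and $P_-$ of the first $t$ samples of a high and a low filler are within total variation distance $4d\sqrt t\le1/8$. We can thus write $P_\pm=\frac78P_0+\frac18P'_\pm$ for a common law $P_0$.

Simulate the procedure as follows. Declare each filler *blind* independently with probability $7/8$.

- For a filler that is not blind, look up its type at once, and draw its first $t$ samples from $P'_\pm$.
- For a blind filler, draw its first $t$ samples from $P_0$. Look up its type only if it is pulled more than $t$ times.

Later samples are drawn from the true distribution, so the simulation is exact.

At most $2T/t\le f/8$ fillers are pulled more than $t$ times. By Hoeffding's inequality, at most $f/4$ fillers are not blind, except with probability $\exp(-f/32)\le1/(2N)$. Outside this exceptional event, which is independent of the types, at most $f/2$ types are looked up.

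Suppose exactly $c$ fillers are high. By exchangeability, the answers to adaptively chosen lookups are distributed as draws without replacement. Given the number $X_c$ of high fillers in $f/2$ such draws, their order is uniform. Outside the exceptional event, the output is therefore a randomized function of $X_c$, and the function does not depend on $c$.

The possible values of $c$ lie in $[f/4,f/2]$ and differ by at most $Nu$. For $f/4\le c<f/2$, the ratio $\Pr[X_{c+1}=x]/\Pr[X_c=x]$ is proportional to $(f/2-c+x)/(c+1-x)$, which increases in $x$. So the total variation distance between $X_c$ and $X_{c+1}$ is attained by a threshold event.

Turning a random low filler into a high one couples the two variables with $X_{c+1}\le X_c+1$. Their distance is thus at most
$$\max_x\Pr[X_c=x]=\max_x\frac{\binom cx\binom{f-c}{f/2-x}}{\binom f{f/2}}\le\sqrt{\frac{2f}{c(f-c)}}\le\frac4{\sqrt f}.$$
Here we used $\binom ax\le2^a/\sqrt a$ and $\binom f{f/2}\ge2^f/\sqrt{2f}$.

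By the triangle inequality, the output laws under two values of $J$ are within distance $4Nu/\sqrt f+1/(2N)=1/N$. $\square$
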